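\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cp}{\mathrm{cap}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\bm{\beta}}
\newcommand{\ba}{\bm{\alpha}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof of Convergence for Smoothed\\ First-Price Pacing Equilibria via Supply and Demand}
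\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Entropic smoothing makes the first-price pacing equilibrium (FPPE) of a multi-slot ad market easier to compute, at the cost of moving its bids. Xie, Tu, Gao, Zhang, and Kumar proved that the bids move by $O(\sqrt T)$ at temperature $T$: the budget-weighted squared error of the pacing multipliers is at most four times the maximum of the entropy term. We derive this theorem directly from the equilibrium conditions. Each of the two markets prefers its own allocation to the other's, and adding these two inequalities gives the bound. At temperature zero the same inequality gives uniqueness, and one maximization over a compact set gives existence at every temperature. The proof needs no duality theorem, no formula for the smoothed allocation, and no curvature estimate. It also controls relative errors and lowers the constant from four to one, which is optimal.
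\end{abstract}

\section{Introduction}\label{sec:intro}

In a first-price pacing equilibrium, each campaign $j$ bids a fraction $\beta_j^\star$ of its value, stays within its budget $B_j$, and bids below its value only if it spends that whole budget. Spend is a discontinuous function of the bids, which hampers gradient methods. Xie et al.~\cite{xie} remove the discontinuity by adding an entropy term, weighted by temperatures $\bT$, to the revenue that the auctions maximize. Their main guarantee~\cite[Theorem~4.11]{xie} is that the resulting multipliers $\bb^\star(\bT)$ satisfy
\begin{equation}\label{eq:old}
\sum_jB_j\bigl(\beta_j^\star(\bT)-\beta_j^\star\bigr)^2\le4\,\Gamma_\bT,
\end{equation}
where $\Gamma_\bT=O(\max_iT_i)$ is the largest value of the entropy term.

Their proof takes place in the dual of an Eisenberg--Gale program. Strong duality identifies the FPPE with the minimizer of a potential, the smoothed minimizer is shown to nearly minimize that potential, and strong convexity turns the gap in value into a distance.

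We compare the two equilibria themselves. Regard $\beta_j$ as the price campaign $j$ pays per unit of value. The platform is then a supplier that maximizes revenue, so on the whole it shifts value toward campaigns whose price rises. A paced campaign buys exactly $B_j/\beta_j$ units, so it takes less value when its price rises. Supply and demand thus respond in opposite directions, and prices can move only as far as the entropy term can make up the difference.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A short proof} (Section~\ref{sec:proof}). We prove~\eqref{eq:old} from the definitions, including the existence and uniqueness of both multiplier vectors. The only tools are compactness, derivatives in one variable, and concavity of the entropy. The estimate comes out in the stronger form
\[
\sum_jB_j\,\frac{\bigl(\beta_j^\star(\bT)-\beta_j^\star\bigr)^2}{\beta_j^\star(\bT)\,\beta_j^\star}\le\Gamma_\bT .
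\]
\item \textbf{Two complements} (Section~\ref{sec:more}). The constant $1$ cannot be lowered, even without the denominators, and the a posteriori certificate of~\cite{xie} holds with $2$ in place of $4$. The main proof uses neither fact.
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Closest work.} The model, the smoothing, and the theorem are those of Xie et al.~\cite{xie}, whose proof of~\eqref{eq:old} is the only earlier one we know. We keep one of their steps, the use of Jensen's inequality to bound the entropy, and repeat it below. Table~\ref{tab:routes} shows what replaces the others. Several results in its middle column also support their solver, so they retain their interest.

\begin{table}[htbp]
\centering\small
\caption{The two proofs. Numbers in the middle column refer to~\cite{xie}.}
\label{tab:routes}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}p{0.19\textwidth}p{0.45\textwidth}p{0.29\textwidth}@{}}
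\toprule
\textbf{Claim} & \textbf{Xie et al.} & \textbf{This paper}\\
\midrule
The rate & FPPE bids minimize the dual (3.6); uniform gap between the duals (4.2); strong convexity (4.11) & add two inequalities (Lemma~\ref{lem:compare})\\
Unique FPPE bids & strict convexity of the dual (3.6, 3.7) & the same lemma at $\bT=\bz$\\
Unique smoothed minimizer & threshold formula, implicit function and envelope theorems, Hessian bound, coercivity (4.1, 4.4, 4.7, 4.8, 4.10) & one maximization over allocations and a sign check (Lemma~\ref{lem:exist})\\
An FPPE exists & Slater's condition, primal and dual attainment, saddle-point conditions (3.3, 3.6) & the same lemma at $\bT=\bz$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Pacing equilibria and convex programs.} Existence and uniqueness are due to Conitzer et al.~\cite{conitzer} for one slot, and to Afiouni and Kroer~\cite{afiouni} for bid-maximizing pay-your-bid mechanisms. At temperature zero, our Lemma~\ref{lem:exist} is a case of Theorem~2, Lemma~1, and Corollary~1 of~\cite{afiouni}. The function maximized in its proof is also known. Up to a constant and the entropy term, it is the quasi-linear Eisenberg--Gale objective of Cole et al.~\cite{cole} with unspent money optimized out, and it appears in that form in the certificate of~\cite{xie}. Smoothing a maximum by regularizing it is the technique of Nesterov~\cite{nesterov}. Chen, Jiang, and So~\cite{chen} apply it, with entropy, to a strongly convex dual for Fisher markets.

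\paragraph{Monotonicity arguments.} Adding two optimality inequalities is the classical derivation of the law of supply~\cite[Section~5.C]{mwg}, and pairing it with a strongly monotone map is standard in the sensitivity analysis of variational inequalities~\cite{dafermos}. Nguyen~\cite{nguyen} recently combined revenue-maximizing supply with a quadratic law of demand to study uniqueness and incentives in random assignment. Our contribution is to observe that pacing has this structure once multipliers are read as prices of value, and that the resulting estimate is sharp.

\section{Hard and Smoothed Pacing Equilibria}\label{sec:model}

\subsection{Setting and notation}

We use the model of~\cite{xie}. There are finitely many requests $i$ and $M$ campaigns $j$. Request $i$ has a set $\cJ_i$ of $M_i$ candidates and $K_i$ slots, where $1\le K_i\le M_i$. Campaign $j$ has a budget $B_j>0$, a bid $b_j\in(0,\cp_j]$, and a rate $r_{ij}\in(0,1]$ on each request with $j\in\cJ_i$. All sums involving both indices are restricted to such pairs. The campaign's multiplier, values, and scores are
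\[
\beta_j:=b_j/\cp_j\in(0,1],\qquad v_{ij}:=\cp_j\,r_{ij},\qquad s_{ij}:=\beta_jv_{ij}>0 .
\]
An allocation $\bp$ has entries $p_{ij}\in[0,1]$. It gives campaign $j$ the value $y_j(\bp):=\sum_iv_{ij}p_{ij}$ and charges it $\beta_jy_j(\bp)$, so the revenue is $\ip{\bb}{\by(\bp)}$. The allocations that fill every slot form the nonempty compact convex set
\[
\cP:=\Bigl\{\bp:\ 0\le p_{ij}\le1,\ \ \textstyle\sum_jp_{ij}=K_i\text{ for all }i\Bigr\}.
\]

\subsection{The two equilibria}

\begin{definition}[Multi-slot FPPE {\cite[Definition~3.2]{xie}}]\label{def:fppe}
The pair $(\bb,\bp)$ is an \emph{FPPE} if, for some thresholds $c_i\ge0$:
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item $p_{ij}=1$ when $s_{ij}>c_i$, and $p_{ij}=0$ when $s_{ij}<c_i$;
\item $\sum_jp_{ij}\le K_i$, with equality if $c_i>0$;
\item $\beta_jy_j(\bp)\le B_j$;
\item $\beta_j=1$ if $\beta_jy_j(\bp)<B_j$.
\end{enumerate}
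\end{definition}

Let $H(p):=-p\log p-(1-p)\log(1-p)$ with $H(0)=H(1)=0$. This function is continuous, concave, and nonnegative on $[0,1]$. For temperatures $T_i\ge0$, put
\[
E_\bT(\bp):=\sum_iT_i\sum_jH(p_{ij}),\qquad \Gamma_\bT:=\sum_iT_iM_i\,H(K_i/M_i).
\]
The \emph{smoothed equilibrium multipliers} $\bb^\star(\bT)$ are defined as the minimizer over $(0,1]^M$ of
\begin{equation}\label{eq:potential}
\cL_\bT(\bb):=\max_{\bq\in\cP}\bigl\{\ip{\bb}{\by(\bq)}+E_\bT(\bq)\bigr\}-\sum_jB_j\log\beta_j .
\end{equation}
The maximum splits over requests, so $\cL_\bT$ is the smoothed dual of~\cite[equations~(4) and~(8)]{xie}, evaluated at the log-bids $\log(\beta_j\cp_j)$, plus the constant $\sum_jB_j\log\cp_j$.

\section{Convergence from Supply and Demand}\label{sec:proof}

\subsection{One definition for every temperature}

Call $(\bb,\bp)\in(0,1]^M\times\cP$ a \emph{$\bT$-equilibrium} if it satisfies
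\begin{enumerate}[leftmargin=3em,itemsep=2pt]
\item[(S)] \emph{Supply:} $\bp$ maximizes $\ip{\bb}{\by(\bq)}+E_\bT(\bq)$ over $\bq\in\cP$;
\item[(D)] \emph{Demand:} $y_j(\bp)\le B_j/\beta_j$ for every $j$, with equality if $\beta_j<1$.
\end{enumerate}
At temperature zero this restates Definition~\ref{def:fppe}, since serving the highest scores is the same as maximizing revenue.

\begin{lemma}[Zero temperature]\label{lem:zero}
The FPPE are exactly the $\bz$-equilibria.
\end{lemma}
\begin{proof}
Condition (D) is (iii)--(iv). Assume (i)--(ii). If $c_i=0$, every candidate of request $i$ wins, so in all cases $\sum_jp_{ij}=K_i$ and $\bp\in\cP$. For $\bq\in\cP$, each term of $\ip{\bb}{\by(\bp)-\by(\bq)}=\sum_{i,j}(s_{ij}-c_i)(p_{ij}-q_{ij})$ is nonnegative by (i), which gives (S). Conversely, assume (S) and let $c_i:=\min\{s_{ij}:p_{ij}>0\}$. Then (ii) holds and lower scores receive nothing. A higher score has $p_{ij}=1$, since otherwise moving mass to it from a candidate attaining the minimum would raise revenue.
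\end{proof}

\subsection{Comparing two equilibria}

\begin{lemma}[Comparison]\label{lem:compare}
If $(\bb,\bp)$ is a $\bz$-equilibrium and $(\bb',\bp')$ is a $\bT$-equilibrium, then
\[
\sum_jB_j\,\frac{(\beta_j'-\beta_j)^2}{\beta_j\beta_j'}\ \le\ E_\bT(\bp')-E_\bT(\bp).
\]
\end{lemma}
\begin{proof}
Write $\by=\by(\bp)$ and $\by'=\by(\bp')$. By (S),
\[
\ip{\bb}{\by'}\le\ip{\bb}{\by}\qquad\text{and}\qquad \ip{\bb'}{\by}+E_\bT(\bp)\le\ip{\bb'}{\by'}+E_\bT(\bp').
\]
Adding these gives
\[
\sum_j(\beta_j'-\beta_j)(y_j-y_j')\ \le\ E_\bT(\bp')-E_\bT(\bp).
\]
If $\beta_j<\beta_j'$, then $\beta_j<1$, so (D) gives $y_j=B_j/\beta_j$ and $y_j'\le B_j/\beta_j'$. The $j$th term is therefore at least $(\beta_j'-\beta_j)(B_j/\beta_j-B_j/\beta_j')=B_j(\beta_j'-\beta_j)^2/(\beta_j\beta_j')$. The case $\beta_j>\beta_j'$ is symmetric, and if $\beta_j=\beta_j'$ both quantities vanish.
\end{proof}

This lemma contains the whole estimate. It remains to check that equilibria exist and that their multipliers are the ones defined by~\eqref{eq:potential}.

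\subsection{Existence at every temperature}

\begin{lemma}[Existence]\label{lem:exist}
For every $\bT\ge\bz$ there is a $\bT$-equilibrium $(\bb,\bp)$, and $\bb$ is the unique minimizer of $\cL_\bT$ over $(0,1]^M$.
\end{lemma}
\begin{proof}
Let $\varphi_j(y):=\int_0^yB_j/\max\{B_j,z\}\,dz$. Choose $\bp$ to maximize the continuous function $\sum_j\varphi_j(y_j(\bp))+E_\bT(\bp)$ on the compact set $\cP$. Write $y_j=y_j(\bp)$ and set
\[
\beta_j:=\varphi_j'(y_j)=B_j/\max\{B_j,y_j\}\in(0,1].
\]
Then (D) holds by construction. For $\bq\in\cP$ and $0<t\le1$, compare $\bp$ with $\bp+t(\bq-\bp)$. Since $E_\bT$ is concave,
\[
\sum_j\Bigl[\varphi_j\bigl(y_j+t(y_j(\bq)-y_j)\bigr)-\varphi_j(y_j)\Bigr]+t\bigl(E_\bT(\bq)-E_\bT(\bp)\bigr)\le0 .
\]
Dividing by $t$ and letting $t\downarrow0$ gives (S).

For any $\ba\in(0,1]^M$, taking $\bq=\bp$ in~\eqref{eq:potential} gives
\begin{equation}\label{eq:minorant}
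\cL_\bT(\ba)\ \ge\ E_\bT(\bp)+\sum_j\bigl(\alpha_jy_j-B_j\log\alpha_j\bigr),
\end{equation}
with equality at $\ba=\bb$ by (S). The $j$th summand has derivative $y_j-B_j/\alpha_j$, which by (D) is negative for $\alpha_j<\beta_j$ and positive for $\beta_j<\alpha_j\le1$. Hence $\cL_\bT(\ba)>\cL_\bT(\bb)$ whenever $\ba\ne\bb$.
\end{proof}

\subsection{The convergence theorem}

\begin{theorem}[Convergence with constant one]\label{thm:main}
An FPPE exists, and all FPPE have the same multipliers $\bb^\star$. For every $\bT\ge\bz$, the function $\cL_\bT$ has a unique minimizer $\bb^\star(\bT)$ over $(0,1]^M$, and
\[
\sum_jB_j\bigl(\beta_j^\star(\bT)-\beta_j^\star\bigr)^2
\le\sum_jB_j\,\frac{\bigl(\beta_j^\star(\bT)-\beta_j^\star\bigr)^2}{\beta_j^\star(\bT)\,\beta_j^\star}
\le\Gamma_\bT
\le\sum_iT_iK_i\Bigl(1+\log\frac{M_i}{K_i}\Bigr).
\]
In particular, the smoothed bids $\cp_j\beta_j^\star(\bT)$ tend to the FPPE bids as $\max_iT_i\to0$, with error $O(\sqrt{\max_iT_i})$.
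\end{theorem}
\begin{proof}
Lemmas~\ref{lem:zero} and~\ref{lem:exist} provide an FPPE and the unique minimizer, which belongs to a $\bT$-equilibrium. Lemma~\ref{lem:compare} with $\bT=\bz$ shows that any two FPPE have the same multipliers. The first inequality holds because multipliers are at most $1$. The second is Lemma~\ref{lem:compare}, since $0\le E_\bT\le\Gamma_\bT$ on $\cP$ by Jensen's inequality. For the third, $H(1)=0$, and for $0<k<m$,
\[
mH(k/m)=k\log\frac mk+(m-k)\log\Bigl(1+\frac k{m-k}\Bigr)\le k\log\frac mk+k.\qedhere
\]
\end{proof}

\section{Sharpness and a Certificate}\label{sec:more}

The theorem cannot be improved in its constant or, uniformly over markets, in its power of $T$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Consider markets with two single-slot requests at a common temperature $T>0$, unit caps, and total budget between $1$ and $2$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
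\item For every $C<1$, some such market has $\sum_jB_j(\beta_j^\star(\bT)-\beta_j^\star)^2>C\,\Gamma_\bT$.
\item There are such markets with two campaigns and arbitrarily small $T$ in which the same sum is at least $T/8$.
\end{enumerate}
\end{proposition}
The proof (Appendix~\ref{app:sharp}) writes down both equilibria for one paced campaign that ties with $n$ unpaced rivals.

For $\ba\in(0,1]^M$ and an allocation $\bq$ with $\sum_jq_{ij}\le K_i$ for all $i$, define
\[
\Delta(\ba,\bq):=\cL_\bz(\ba)-\sum_j\varphi_j(y_j(\bq)),
\]
with $\varphi_j$ as in the proof of Lemma~\ref{lem:exist}. Explicitly, $\varphi_j(y)=y$ for $y\le B_j$ and $\varphi_j(y)=B_j+B_j\log(y/B_j)$ otherwise. After the additive constants cancel, $\Delta$ is the gap in~\cite[Corollary~4.12]{xie}.

\begin{corollary}[Certificate with constant two]\label{cor:cert}
For all such $\ba$ and $\bq$,
\[
\sum_jB_j(\alpha_j-\beta_j^\star)^2\le2\bigl(\cL_\bz(\ba)-\cL_\bz(\bb^\star)\bigr)\le2\,\Delta(\ba,\bq).
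\]
\end{corollary}
This follows from~\eqref{eq:minorant}; see Appendix~\ref{app:cert}.

\section{Discussion}\label{sec:discussion}

\paragraph{Relative errors.} The left side of~\eqref{eq:old} measures bid errors against the caps, so it says little about a campaign that bids far below its cap. Since $(t-1)^2/t=4\sinh^2(\frac12\log t)\ge(\log t)^2$ for $t>0$, Theorem~\ref{thm:main} gives a bound on the bids in which the caps do not appear:
\[
\sum_jB_j\bigl(\log b_j^\star(\bT)-\log b_j^\star\bigr)^2\le\Gamma_\bT .
\]

\paragraph{Other mechanisms and regularizers.} Lemmas~\ref{lem:compare} and~\ref{lem:exist} use only that $\cP$ is nonempty, compact, and convex, that each $y_j$ is affine and nonnegative, and that the regularizer $E$ is continuous and concave. The error bound therefore holds under these hypotheses, with $\max_\cP E-\min_\cP E$ in place of $\Gamma_\bT$. This covers regularized versions of the mechanisms in~\cite[Theorem~2]{afiouni}, including position auctions. The prices in our argument attach to each campaign's value, so the argument does not require the slot prices to form a market equilibrium, which can fail~\cite[Theorem~1]{afiouni}.

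\paragraph{Limitations.} The markets in Proposition~\ref{prop:sharp} change with $T$. They do not determine the best rate for a fixed market, where the experiments of~\cite{xie} show errors roughly linear in $T$. We also make no claim about the iterates of any solver.

\section{Conclusion}\label{sec:conclusion}

The $O(\sqrt T)$ convergence of smoothed first-price pacing follows from two facts: the platform maximizes revenue plus entropy, and a paced campaign spends a fixed budget. Comparing two equilibria through these facts proves the rate, with the optimal constant, and uniqueness in the same step.

\appendix

\section{Deferred Proofs for Section~\ref{sec:more}}

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}

\paragraph{The market.} Fix $\varepsilon\in(0,1)$, an integer $n>(1-\varepsilon)/\varepsilon$, and $\delta\in(0,1/n]$. Put $a:=1/(1+\delta)$ and $a':=1/(1+\varepsilon\delta)$, so that $a'-a=(1-\varepsilon)\,\delta\,aa'$. Campaign $0$ has budget $1$, and campaigns $1,\dots,n$ have budget $\delta$ each. The only candidate for the first request is campaign $0$, with value $1$. On the second request, campaign $0$ has value $\delta$ and every other campaign has value $a\delta$.

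\paragraph{The hard equilibrium.} Take $\bb=(a,1,\dots,1)$ and give both slots to campaign $0$. All scores on the second request are equal, so (S) holds at $\bT=\bz$. Campaign $0$ receives value $1+\delta=1/a$ and the others receive nothing, so (D) holds.

\paragraph{The smoothed equilibrium.} Take $\bb'=(a',1,\dots,1)$. On the second request, give mass $\varepsilon$ to campaign $0$ and $(1-\varepsilon)/n$ to each rival. Campaign $0$ receives value $1+\varepsilon\delta=1/a'$ and each rival less than $\delta$, so (D) holds. Set
\[
\lambda:=H'\Bigl(\frac{1-\varepsilon}{n}\Bigr)-H'(\varepsilon)=\log\frac{\varepsilon(n-1+\varepsilon)}{(1-\varepsilon)^2},\qquad T:=\frac{(a'-a)\,\delta}{\lambda}.
\]
Both are positive because $(1-\varepsilon)/n<\varepsilon$. On the second request, the partial derivatives of the objective in (S) are $a'\delta+TH'(\varepsilon)$ for campaign $0$ and $a\delta+TH'((1-\varepsilon)/n)$ for each rival. They are equal by the choice of $T$. As the objective is concave and the total mass is fixed, (S) holds. The argument at~\eqref{eq:minorant} applies to every $\bT$-equilibrium, so $\bb'=\bb^\star(\bT)$.

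\paragraph{The error.} We obtain
\[
\sum_jB_j(\beta_j'-\beta_j)^2=(a'-a)^2=(1-\varepsilon)\,aa'\lambda\,T,\qquad 0<\Gamma_\bT\le T\bigl(1+\log(n+1)\bigr),
\]
where the first request contributes $TH(1)=0$ to $\Gamma_\bT$. For (a), choose $\varepsilon<1-C$, set $\delta=1/n$, and let $n\to\infty$. Then $aa'\to1$ and $\lambda/(1+\log(n+1))\to1$, so the error eventually exceeds $C\,\Gamma_\bT$. For (b), take $n=1$ and $\varepsilon=3/4$, so that $\lambda=\log9>2$. Since $aa'\ge1/4$, the error is at least $T/8$, and $T\to0$ as $\delta\to0$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:cert}}\label{app:cert}

Apply~\eqref{eq:minorant} at $\bT=\bz$, where it is an equality at $\bb^\star$. Its $j$th summand $f_j(a)=ay_j-B_j\log a$ is minimized over $(0,1]$ at $\beta_j^\star$, so $f_j'(\beta_j^\star)(\alpha_j-\beta_j^\star)\ge0$. Also $f_j''\ge B_j$ on $(0,1]$. Taylor's theorem gives $f_j(\alpha_j)-f_j(\beta_j^\star)\ge\frac12B_j(\alpha_j-\beta_j^\star)^2$, and summing over $j$ proves the first inequality.

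For the second, note that $\varphi_j(y)=\min_{0<a\le1}(ay-B_j\log a)$ for $y\ge0$, with the minimum attained at $a=B_j/\max\{B_j,y\}$. Since $\bq$ lies coordinatewise below some point of $\cP$,
\[
\sum_j\varphi_j(y_j(\bq))\le\ip{\bb^\star}{\by(\bq)}-\sum_jB_j\log\beta_j^\star\le\cL_\bz(\bb^\star).
\]
Hence $\Delta(\ba,\bq)\ge\cL_\bz(\ba)-\cL_\bz(\bb^\star)$.\hfill$\square$

\end{document}
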